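# Local linear M-estimation for spatial processes when the long-run variance vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract** Normal limit theory for local linear M-estimators on a planar lattice assumes that the scores have positive long-run variance. We study the case where this variance is zero. The loss is convex, with a bounded derivative having finitely many jumps. The errors are stationary, are strongly mixing faster than every power, and satisfy regularity conditions on their one- and two-site distributions. With $|\mathbf n|$ observations and bandwidth $h$ such that $|\mathbf n|h^4$ has a finite limit, the estimator converges at rate $|\mathbf n|h^2$, the square of the usual rate. A $C^2$ surface can then be estimated at rate $|\mathbf n|^{1/2}$. Under a nondegeneracy condition, the limit minimizes a convex function built from a Gaussian vector and independent Poisson processes. It is normal for differentiable losses and not normal for quantile losses. We also obtain the limit for larger bandwidths. Finally, for any stationary strongly mixing planar field with a continuous marginal, the variance vanishes at only finitely many quantile levels. Every finite set of levels occurs, and the largest number possible at dependence range $r$ is of order $r^2$.

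**Keywords** Fixed-design model · Local linear M-estimator · Long-run variance · Poisson limit · Quantile regression · Strongly mixing random fields

## 1 Introduction

Robust smoothers are widely used for images and other gridded data, whose errors are usually dependent. In the standard asymptotic theory, dependence changes one constant in the limiting variance and leaves the rate unchanged. Results of this kind include El Machkouri and Stoica (2010) for kernel estimators, Hallin et al. (2009) for spatial quantile regression with random covariates, and Chen and Zhang (2009) for M-estimators with a fixed design.

For $\mathbf n=(n_1,n_2)$ put $|\mathbf n|=n_1n_2$, $\Lambda_{\mathbf n}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ and $\mathbf x_{\mathbf i}=(i_1/n_1,i_2/n_2)^\top$. We observe
$$Y_{\mathbf i}=m(\mathbf x_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\Lambda_{\mathbf n},\tag{1.1}$$
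where $\{\varepsilon_{\mathbf i},\mathbf i\in\mathbf Z^2\}$ is strictly stationary. Distances are measured in the maximum norm $\|\cdot\|$. The field is *strongly mixing* if there is a function $\varphi(t)\downarrow0$, with $\varphi(0)=1$, such that
$$|P(A\cap B)-P(A)P(B)|\le\varphi(d(S,S'))\tag{1.2}$$
for all $S,S'\subset\mathbf Z^2$, $A\in\sigma(\varepsilon_{\mathbf i},\mathbf i\in S)$ and $B\in\sigma(\varepsilon_{\mathbf i},\mathbf i\in S')$. It is *$r$-dependent* if these two $\sigma$-fields are independent whenever $d(S,S')>r$.

Let $\psi$ be the derivative of the loss, and write
$$c(\mathbf v)=\operatorname{Cov}(\psi(\varepsilon_{\mathbf 0}),\psi(\varepsilon_{\mathbf v})),\qquad \sigma^2=\sum_{\mathbf v\in\mathbf Z^2}c(\mathbf v).$$
Chen and Zhang (2009) prove asymptotic normality of the local linear M-estimator at rate $(|\mathbf n|h^2)^{1/2}$. Balancing variance and bias gives an error of order $|\mathbf n|^{-1/3}$. Their condition (A6) requires $\sigma^2>0$, and their Example 3.2 imposes the same requirement for quantile regression. For a rapidly mixing time series the quantile requirement holds automatically (Remark 3.2). Is it automatic in the plane, and what does the estimator do if it fails?

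We show that it can fail, that it fails at only finitely many levels, and that any finite set of levels is possible. Under the assumptions of Sect. 2, failure improves the error to order $|\mathbf n|^{-1/2}$ for a suitable bandwidth. The weighted sum of the scores is then bounded in probability. So is the number of residuals that cross a jump of $\psi$ on the relevant scale. The remainder in the usual linearization is therefore as large as the linear term, and both contribute to the limit.

Faster rates under a spectral zero are known for linear smoothers of time series (Beran and Feng 2002). Poisson-driven limits of convex estimators occur for extreme quantiles (Chernozhukov 2005) and for error densities with a jump (Chernozhukov and Hong 2004). There they come from the marginal distribution, whereas our marginal may be normal and the level may be the median. Kampf and Spodarev (2015) give a continuous-parameter field whose asymptotic variance vanishes for all transformations at once. Theorem 3.3 excludes this for lattice fields with a continuous marginal that satisfy (1.2).

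Fields with $\sigma^2=0$ are called hyperuniform; see Lachièze-Rey (2025). Gaussian limits for their smooth linear statistics were obtained by Rider and Virág (2007) for the Ginibre ensemble. Krishnapur and Yogeshwaran (2024) obtained them for point processes satisfying an identity for truncated correlations. We use the same cancellation of cumulants by sum rules (see also Martin 1988). Here the sum rules follow from $\sigma^2=0$, and they also separate the Gaussian part of the limit from the Poisson part.

Section 2 defines the estimator and lists the assumptions. The results are stated in Sect. 3 and proved in Sect. 4. Three known lemmas are collected in the Appendix.

## 2 Local linear M-estimator and assumptions

Fix $\mathbf x_0\in(0,1)^2$, a kernel $K$ and a bandwidth $h=h_{\mathbf n}$. Put
$$N=|\mathbf n|h^2,\quad \mathbf u_{\mathbf i}=\frac{\mathbf x_0-\mathbf x_{\mathbf i}}h,\quad \mathbf w(\mathbf u)=\begin{pmatrix}1\\-\mathbf u\end{pmatrix},\quad K_{\mathbf i}=K(\mathbf u_{\mathbf i}),\quad \mathbf w_{\mathbf i}=\mathbf w(\mathbf u_{\mathbf i}).$$
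The estimator $\widehat{\mathbf r}=(\widehat m(\mathbf x_0),h\widehat m'(\mathbf x_0)^\top)^\top$ of $\mathbf r_0=(m(\mathbf x_0),hm'(\mathbf x_0)^\top)^\top$ is any measurable minimizer of
$$\sum_{\mathbf i\in\Lambda_{\mathbf n}}K_{\mathbf i}\,\rho(Y_{\mathbf i}-\mathbf r^\top\mathbf w_{\mathbf i}),\qquad\mathbf r\in\mathbf R^3.\tag{2.1}$$
The letter $C$ denotes a constant that may change between occurrences. We use the following assumptions.

**(B1)** $m$ is twice continuously differentiable near $\mathbf x_0$.

**(B2)** $K$ is a Lipschitz probability density vanishing outside $[-1,1]^2$. It is continuously differentiable outside a closed set of measure zero.

**(B3)** $\rho$ is convex. Its left derivative $\psi$ is bounded and has the form
$$\psi(x)=\psi_c(x)+\sum_{j=1}^J\Delta_jI\{x>y_j\},$$
where $\psi_c$ is continuous and nondecreasing, $0\le J<\infty$, the $y_j$ are distinct and $\Delta_j>0$.

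**(B4)** $\varepsilon_{\mathbf 0}$ has a bounded continuous density $f$, $E\psi(\varepsilon_{\mathbf 0})=0$, and $A_1:=\int f\,d\psi>0$.

**(B5)** Let $\mathcal D_\delta=\bigcup_j[y_j-\delta,y_j+\delta]$. For each $\mathbf v\ne\mathbf 0$, $P(\varepsilon_{\mathbf 0}\in\mathcal D_\delta,\varepsilon_{\mathbf v}\in\mathcal D_\delta)=o(\delta)$ as $\delta\to0$.

**(B6)** (1.2) holds with $\varphi(t)=O(t^{-\theta})$ for every $\theta>0$.

**(B7)** $h\to0$, $N\to\infty$ and $n_1/n_2\to\lambda\in(0,\infty)$.

Define
$$A_c=\int f\,d\psi_c,\qquad A_*=\sum_j\Delta_j^2f(y_j),$$
$$\mathbf U=\int K\mathbf w\mathbf w^\top d\mathbf u,\qquad \mathbf M=\int\mathbf u^\top m''(\mathbf x_0)\mathbf u\,K\mathbf w\,d\mathbf u,$$
$$\mathbf H=-\frac12\sum_{\mathbf v}c(\mathbf v)\mathbf v\mathbf v^\top,\qquad \mathbf H_\lambda=\mathbf S_\lambda\mathbf H\mathbf S_\lambda,\qquad \mathbf S_\lambda=\operatorname{diag}(\lambda^{-1/2},\lambda^{1/2}).$$

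**Remark 2.1** Condition (B3) covers the absolute, quantile and Huber losses, but not least squares. No moments of the errors are needed. By (B4), $\psi$ takes both signs, so (2.1) has a minimizer for large $\mathbf n$. Condition (B5) is void if $J=0$, and it holds if each pair $(\varepsilon_{\mathbf 0},\varepsilon_{\mathbf v})$ has a bounded density.

**Remark 2.2** If $\sigma^2=0$, the nonnegative function $\sum_{\mathbf v}c(\mathbf v)\cos(\mathbf v^\top\boldsymbol\omega)$ equals $\boldsymbol\omega^\top\mathbf H\boldsymbol\omega+o(\|\boldsymbol\omega\|^2)$ near the origin. Hence $\mathbf H$ is nonnegative definite.

## 3 Main results

We first describe the limit. For $\tau\ge0$ let $b(\mathbf u)=\frac\tau2\mathbf u^\top m''(\mathbf x_0)\mathbf u$, and put
$$\ell(s,v)=\int_0^v\big(I\{s\le y\}-I\{s\le0\}\big)\,dy .$$
Thus $\ell(s,v)$ equals $|v-s|$ when $s$ lies between $0$ and $v$, and vanishes outside that interval. Let $\mathbf G$ be a centred normal vector in $\mathbf R^3$ with
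$$\operatorname{Var}(\mathbf a^\top\mathbf G)=\int\nabla g_{\mathbf a}^\top\mathbf H_\lambda\nabla g_{\mathbf a}\,d\mathbf u,\qquad g_{\mathbf a}=K\,\mathbf a^\top\mathbf w.\tag{3.1}$$
Let $\Pi_j$ be a Poisson process on $[-1,1]^2\times\mathbf R$ with constant intensity $f(y_j)$. Take $\mathbf G,\Pi_1,\dots,\Pi_J$ independent, and define
$$Z(\mathbf t)=-\mathbf t^\top\mathbf G+\frac{A_c}2\int K(\mathbf t^\top\mathbf w-b)^2d\mathbf u+\sum_{j=1}^J\Delta_j\sum_{(\mathbf u,s)\in\Pi_j}K(\mathbf u)\,\ell\big(s,\mathbf t^\top\mathbf w(\mathbf u)-b(\mathbf u)\big).\tag{3.2}$$

**Theorem 3.1** *Assume (B1)–(B7), $\sigma^2=0$ and $|\mathbf n|h^4\to\tau\in[0,\infty)$. Then $N(\widehat{\mathbf r}-\mathbf r_0)=O_P(1)$. If $\mathbf H\ne0$ or $A_c>0$, then $Z$ has almost surely a unique minimizer $\mathbf t^*$, and*
$$|\mathbf n|h^2(\widehat{\mathbf r}-\mathbf r_0)\xrightarrow{d}\mathbf t^*.\tag{3.3}$$
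*If $A_*=0$, then $\mathbf t^*=\frac\tau2\mathbf U^{-1}\mathbf M+A_1^{-1}\mathbf U^{-1}\mathbf G$. If $A_c=0$ and $\mathbf H\neq0$, then $P(\|\mathbf t^*\|\ge x)\ge e^{-C(1+x)}$ for all $x>0$, so $\mathbf t^*$ is not normal.*

In particular, $h=|\mathbf n|^{-1/4}$ gives $\widehat m(\mathbf x_0)-m(\mathbf x_0)=O_P(|\mathbf n|^{-1/2})$. For larger bandwidths the curvature of $m$ becomes the source of the fluctuations, and the normalization no longer involves $h$.

**Theorem 3.2** *Assume (B1)–(B7), $\sigma^2=0$ and $|\mathbf n|h^4\to\infty$. There are nonrandom vectors $\bar{\mathbf r}_{\mathbf n}=\mathbf r_0+\frac12h^2\mathbf U^{-1}\mathbf M+o(h^2)$ such that*
$$\sqrt{|\mathbf n|}\,(\widehat{\mathbf r}-\bar{\mathbf r}_{\mathbf n})\xrightarrow{d}\mathcal N\big(\mathbf 0,\,A_1^{-2}A_*\mathbf U^{-1}\mathbf V_*\mathbf U^{-1}\big),\tag{3.4}$$
*where*
$$\mathbf V_*=\int K^2|\beta|\,\mathbf w\mathbf w^\top d\mathbf u,\qquad\beta(\mathbf u)=\tfrac12\big(\mathbf w(\mathbf u)^\top\mathbf U^{-1}\mathbf M-\mathbf u^\top m''(\mathbf x_0)\mathbf u\big).$$
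*The limit is nonsingular if $A_*>0$ and $m''(\mathbf x_0)\ne0$, and is zero otherwise.*

We next determine when these theorems apply to quantile regression. Suppose that the distribution function $F$ of $\varepsilon_{\mathbf 0}$ is continuous, and put $\zeta_{\mathbf i}=F(\varepsilon_{\mathbf i})$. Call $p\in(0,1)$ *exceptional* if
$$\operatorname{Var}\Big(\sum_{\mathbf i\in\{1,\dots,R\}^2}I\{\zeta_{\mathbf i}\le p\}\Big)=o(R^2)\qquad(R\to\infty).$$
When the covariances are summable, this says that $\sigma^2=0$ for the quantile scores $p-I\{\zeta_{\mathbf i}\le p\}$. Let $\mathcal E$ be the set of exceptional levels.

**Theorem 3.3** *Let $F$ be a continuous distribution function.*

*(a) For every stationary strongly mixing field with marginal $F$, the set $\mathcal E$ is finite. If $r$ is a positive integer with $\varphi(r)\le1/4000$, distinct points of $\mathcal E\cup\{0,1\}$ differ by at least $1/(12r^2)$.*

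*(b) Let $\mathcal E_0\subset(0,1)$ be finite and nonempty, and let $\delta_0$ be the smallest gap of $\mathcal E_0\cup\{0,1\}$. There is a stationary $C_0\delta_0^{-1/2}$-dependent field with marginal $F$ and $\mathcal E=\mathcal E_0$, where $C_0$ is an absolute constant. For this field, each pair $(\zeta_{\mathbf 0},\zeta_{\mathbf v})$, $\mathbf v\ne\mathbf 0$, has a bounded density, and $\mathbf H\ne0$ at every exceptional level.*

Taking equally spaced levels in (b), we see that the largest number of exceptional levels of an $r$-dependent field is of order $r^2$ as $r\to\infty$.

**Remark 3.1** If $\mathbf H=0$ and $A_c=0$, the minimizer of $Z$ need not be unique. In this case Theorem 3.1 gives the bound on the error, but we do not claim a limit distribution.

**Remark 3.2** On $\mathbf Z$ there are no exceptional levels when $\sum k\varphi(k)<\infty$. The argument is classical (cf. Halász 1976). At an exceptional level the partial sums would have bounded variance. Hence $I\{\zeta_0\le p\}-p=g-g\circ T$ for some $g\in L^2$, where $T$ is the shift. Then $e^{2\pi ig}$ would be an eigenfunction of $T$ with eigenvalue $e^{2\pi ip}\ne1$, which mixing forbids.

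**Example 3.1** Take the Huber score $\psi(x)=\max(-1,\min(x,1))$. Let $\varepsilon_{\mathbf i}=\eta_{\mathbf i}-\eta_{\mathbf i+\mathbf e_1}$, with $\eta_{\mathbf i}$ independent and uniform on $[-\frac12,\frac12]$. Then $\sigma^2=0$, $A_1=A_c=1$ and $\mathbf H=\mathbf e_1\mathbf e_1^\top/12$. The limit in (3.3) is normal.

**Example 3.2** Let $F(z_p)=p$, where $F$ has a bounded continuous density with $f(z_p)>0$. Take $\psi(x)=p-I\{x\le0\}$, and replace $m$ and $\varepsilon_{\mathbf i}$ by $m+z_p$ and $\varepsilon_{\mathbf i}-z_p$. Then $A_c=0$ and $A_1=A_*=f(z_p)$. Each field of Theorem 3.3(b) satisfies (B5) and (B6), so Theorems 3.1 and 3.2 apply at each of its exceptional levels. For instance, there are finitely dependent errors with standard normal marginals for which the local linear median, with $h=|\mathbf n|^{-1/4}$, is $\sqrt{|\mathbf n|}$-consistent and has a non-normal limit.

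## 4 Proofs

Until the end of the proof of Theorem 3.2 we assume (B1)–(B7) and $\sigma^2=0$. Write $\xi_{\mathbf i}=\psi(\varepsilon_{\mathbf i})$ and $W=\{\mathbf i\in\mathbf Z^2:\mathbf u_{\mathbf i}\in[-1,1]^2\}$. For large $\mathbf n$ we have $W\subset\Lambda_{\mathbf n}$ and $|W|=O(N)$. For continuous $g$, the sum $N^{-1}\sum_Wg(\mathbf u_{\mathbf i})$ tends to $\int_{[-1,1]^2}g$.

By Lemma A and (B6), if each $X_{\mathbf i}$ is a function of $\varepsilon_{\mathbf i}$, then
$$\operatorname{Var}\Big(\sum_WX_{\mathbf i}\Big)\le C\sum_WEX_{\mathbf i}^2.\tag{4.1}$$
A function of $\varepsilon_{\mathbf i}$ is called *$\delta$-rare* if it vanishes unless $\varepsilon_{\mathbf i}\in\mathcal D_\delta$. That event has probability at most $C\delta$. Joint cumulants are denoted by $\kappa$, and the $k$th cumulant of one variable by $\kappa_k$.

**Lemma 4.1** *Let $k\geq2$, let $X_a$ be a function of $\varepsilon_{\mathbf i_a}$ bounded by a fixed constant, and let $D$ be the diameter of $\{\mathbf i_1,\dots,\mathbf i_k\}$. Then $|\kappa(X_1,\dots,X_k)|$ is at most*

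- *$C\varphi(D/k)$ in all cases;*
- *$C\delta$ if some $X_a$ is $\delta$-rare;*
- *$C\delta\varphi(D/k)$ if all $X_a$ are $\delta$-rare.*

*Proof* The cumulant is a fixed linear combination, over partitions of $\{1,\dots,k\}$, of products of moments. This gives the second bound, and the other two when $D=0$.

If $D>0$, the sites split into two nonempty groups at distance at least $D/k$. Making the groups independent turns the cumulant into zero. It changes each moment by the covariance of two products, one from each group. By Lemma A this covariance is at most $C\varphi(D/k)$. If all factors are rare, both products have variance at most $C\delta$, which gives the third bound. ∎

**Lemma 4.2** *If $X_2,\dots,X_k$ are bounded functions of finitely many errors, then*
$$\sum_{\mathbf i\in\mathbf Z^2}\kappa(\xi_{\mathbf i},X_2,\dots,X_k)=0.\tag{4.2}$$

*Proof* The moment formula and $E\xi_{\mathbf i}=0$ show that the summand is $\operatorname{Cov}(\xi_{\mathbf i},X)$, where $X$ is a polynomial in $X_2,\dots,X_k$ not depending on $\mathbf i$. Let $X^{\mathbf j}$ denote the translates of $X$, and let $B$ be a growing square. The series in (4.2) is the limit of
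$$|B|^{-1}\operatorname{Cov}\Big(\sum_B\xi_{\mathbf i},\sum_BX^{\mathbf j}\Big).$$
The two sums have variances $o(|B|)$ and $O(|B|)$, so this limit is zero. ∎

**Lemma 4.3** *Let $g=g_{\mathbf a}$ be as in (3.1), $g_{\mathbf i}=g(\mathbf u_{\mathbf i})$ and $S_{\mathbf n}=\sum g_{\mathbf i}\xi_{\mathbf i}$. Let $R_{\mathbf n}=\sum_WX_{\mathbf n\mathbf i}$, where the $X_{\mathbf n\mathbf i}$ are uniformly bounded $\delta_{\mathbf n}$-rare functions of $\varepsilon_{\mathbf i}$ and $\delta_{\mathbf n}\to0$. Then:*

*(i) $\operatorname{Var}S_{\mathbf n}\to\int\nabla g^\top\mathbf H_\lambda\nabla g$, and $\kappa_k(S_{\mathbf n})=O(N^{-1/2})$ for $k\ge3$;*

*(ii) $\kappa_k(R_{\mathbf n})=\sum_WEX_{\mathbf n\mathbf i}^k+o(N\delta_{\mathbf n})$ for $k\ge1$;*

*(iii) each joint cumulant involving both $S_{\mathbf n}$ and $R_{\mathbf n}$ is $O(N^{1/2}\delta_{\mathbf n}^{3/4})$.*

*Proof* Since $n_1h$ and $n_2h$ are of order $N^{1/2}$,
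$$|g_{\mathbf i}-g_{\mathbf j}|\le CN^{-1/2}\|\mathbf i-\mathbf j\|.\tag{4.3}$$

(i) Because $\sum c(\mathbf v)=0$,
$$\operatorname{Var}S_{\mathbf n}=-\frac12\sum_{\mathbf v}c(\mathbf v)\sum_{\mathbf i}(g_{\mathbf i+\mathbf v}-g_{\mathbf i})^2.\tag{4.4}$$
The inner sum is at most $C\|\mathbf v\|^2$. By (B2) and bounded convergence it tends to $\int(\mathbf v^\top\mathbf S_\lambda\nabla g)^2$. Dominated convergence in $\mathbf v$ gives the limit of the variance.

In a weighted sum of cumulants, Lemma 4.2 allows us to add any weight that does not depend on the index of one of the $\xi$'s. All weights added below are bounded and vanish unless some index lies in $W$. The sums therefore converge absolutely by Lemma 4.1. In particular,
$$\kappa_k(S_{\mathbf n})=\sum_{\mathbf i_1,\dots,\mathbf i_k}g_{\mathbf i_k}\prod_{a<k}(g_{\mathbf i_a}-g_{\mathbf i_k})\;\kappa(\xi_{\mathbf i_1},\dots,\xi_{\mathbf i_k}).$$
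By (4.3), Lemma 4.1 and (B6), this is $O(N^{1-(k-1)/2})$. That suffices for $k\ge4$.

For $k=3$ use
$$2(g_{\mathbf j}-g_{\mathbf i})(g_{\mathbf l}-g_{\mathbf i})=(g_{\mathbf j}-g_{\mathbf i})^2+(g_{\mathbf l}-g_{\mathbf i})^2-(g_{\mathbf j}-g_{\mathbf l})^2.$$
After multiplication by $g_{\mathbf i}$, the first term on the right does not depend on $\mathbf l$ and the second does not depend on $\mathbf j$. In the third term we may replace the factor $g_{\mathbf i}$ by $g_{\mathbf i}-g_{\mathbf j}$. Therefore
$$\kappa_3(S_{\mathbf n})=-\frac12\sum_{\mathbf i,\mathbf j,\mathbf l}(g_{\mathbf i}-g_{\mathbf j})(g_{\mathbf j}-g_{\mathbf l})^2\kappa(\xi_{\mathbf i},\xi_{\mathbf j},\xi_{\mathbf l})=O(N\cdot N^{-3/2}).$$

(ii) The case $k=1$ is immediate. For $k\geq2$, expand the cumulant over $k$-tuples of sites. A tuple with all sites equal to $\mathbf i$ contributes $EX_{\mathbf n\mathbf i}^k+O(\delta_{\mathbf n}^2)$.

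Consider the translates of any other fixed tuple. In the moment formula, the full moment is $o(\delta_{\mathbf n})$ by (B5), and every other term is $O(\delta_{\mathbf n}^2)$. Both bounds are uniform over translates. The third bound of Lemma 4.1 is summable over tuples modulo translation, so dominated convergence proves (ii).

(iii) Suppose that $S_{\mathbf n}$ appears $q$ times in a cumulant of order $k>q$. By Lemma 4.2 the cumulant equals
$$\sum\prod_{a\le q}(g_{\mathbf i_a}-g_{\mathbf i_k})\;\kappa(\xi_{\mathbf i_1},\dots,\xi_{\mathbf i_q},X_{\mathbf n\mathbf i_{q+1}},\dots,X_{\mathbf n\mathbf i_k}).$$
The first two bounds of Lemma 4.1 give $|\kappa|\le C\delta_{\mathbf n}^{3/4}\varphi(D/k)^{1/4}$. Since $\mathbf i_k\in W$, the sum is $O(N^{1-q/2}\delta_{\mathbf n}^{3/4})$. ∎

We shall use the following form of the identity of Knight (1998):
$$\rho(e-v)-\rho(e)=-v\psi(e)+Q(e,v),\qquad Q(e,v)=\int_0^v\{\psi(e)-\psi(e-s)\}\,ds\ge0.\tag{4.5}$$
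By (B3),
$$Q(e,v)=Q_c(e,v)+\sum_j\Delta_j\ell(e-y_j,v),$$
where $Q_c$ is defined from $\psi_c$ in the same way. The function $\mu(z)=E\psi(\varepsilon_{\mathbf 0}+z)$ has the bounded continuous derivative $\int f(y-z)\,d\psi(y)$, and the same holds for $\psi_c$. Hence, as $a,v\to0$,
$$EQ(\varepsilon_{\mathbf 0}-a,v)=(A_1/2+o(1))v^2,\qquad EQ_c(\varepsilon_{\mathbf 0},v)=(A_c/2+o(1))v^2.\tag{4.6}$$
Finally, uniformly on $W$,
$$z_{\mathbf i}:=m(\mathbf x_{\mathbf i})-\mathbf r_0^\top\mathbf w_{\mathbf i}=\tfrac12h^2\mathbf u_{\mathbf i}^\top m''(\mathbf x_0)\mathbf u_{\mathbf i}+o(h^2).\tag{4.7}$$

*Proof of Theorem 3.1* Put $v_{\mathbf i}(\mathbf t)=\mathbf t^\top\mathbf w_{\mathbf i}-Nz_{\mathbf i}$. By (4.7), this equals $\mathbf t^\top\mathbf w_{\mathbf i}-b(\mathbf u_{\mathbf i})+o(1)$ uniformly on $W$. Substitute $\mathbf r=\mathbf r_0+\mathbf t/N$ in (2.1), multiply by $N$, and use (4.5). After dropping terms free of $\mathbf t$, we find that $N(\widehat{\mathbf r}-\mathbf r_0)$ minimizes the convex function
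$$Z_{\mathbf n}(\mathbf t)=-\mathbf t^\top\sum K_{\mathbf i}\mathbf w_{\mathbf i}\xi_{\mathbf i}+\sum K_{\mathbf i}NQ_c\Big(\varepsilon_{\mathbf i},\frac{v_{\mathbf i}(\mathbf t)}N\Big)+\sum_j\Delta_j\sum K_{\mathbf i}\,\ell\big(N(\varepsilon_{\mathbf i}-y_j),v_{\mathbf i}(\mathbf t)\big).\tag{4.8}$$

The function $\psi_c$ is uniformly continuous. Thus the terms of the second sum are nonnegative and uniformly $o(1)$, with means $O(1/N)$. By (4.1) the variance of that sum tends to zero. By (4.6) the sum converges in probability to the integral term of (3.2).

Now take a linear combination of the first and third terms of (4.8) at finitely many values of $\mathbf t$. It has the form $S_{\mathbf n}+R_{\mathbf n}$ of Lemma 4.3, with $\delta_{\mathbf n}=C/N$. Let $\sum_j\sum_{\Pi_j}\chi_j(\mathbf u,s)$ be the corresponding combination of the Poisson terms of (3.2). Each $\chi_j$ is bounded and has bounded support.

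For large $\mathbf n$ the intervals forming $\mathcal D_{\delta_{\mathbf n}}$ are disjoint. Substitute $s=N(\varepsilon_{\mathbf i}-y_j)$ in each of them. Continuity of $f$, and the fact that $\ell$ is Lipschitz in its second argument, give
$$\sum_WEX_{\mathbf n\mathbf i}^k\longrightarrow\sum_jf(y_j)\iint\chi_j(\mathbf u,s)^k\,d\mathbf u\,ds.$$
The right side is the $k$th cumulant of the Poisson sum. The mixed cumulants of $S_{\mathbf n}$ and $R_{\mathbf n}$ are $O(N^{-1/4})$. Lemma 4.3 therefore shows that all cumulants of $S_{\mathbf n}+R_{\mathbf n}$ converge to those of the sum of the independent Gaussian and Poisson variables. That sum has a finite moment generating function. Consequently the finite-dimensional distributions of $Z_{\mathbf n}$ converge to those of $Z$.

Write $Z(\mathbf t)=-\mathbf t^\top\mathbf G+\Phi(\mathbf t)$. The function $\Phi$ is convex and almost surely finite. Since $\int\ell(s,v)\,ds=v^2/2$ and $\int\ell(s,v)^2ds=|v|^3/3$,
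$$E\Phi(\mathbf t)=\frac{A_1}2\int K(\mathbf t^\top\mathbf w-b)^2d\mathbf u,\qquad\operatorname{Var}\Phi(\mathbf t)\le C(1+\|\mathbf t\|^3).$$
Chebyshev's inequality and the Borel–Cantelli lemma give
$$4^{-k}\Phi(2^k\mathbf t)\to\tfrac12A_1\mathbf t^\top\mathbf U\mathbf t$$
almost surely for all rational $\mathbf t$. By convexity the convergence is locally uniform. As $\mathbf U$ is positive definite, convexity also gives $\Phi(\mathbf t)/\|\mathbf t\|\to\infty$ almost surely. Lemma B now yields $N(\widehat{\mathbf r}-\mathbf r_0)=O_P(1)$.

If $A_c>0$, then $Z$ is strictly convex and its minimizer is unique. Suppose instead that $\mathbf H\ne0$. If (3.1) vanishes, then $g_{\mathbf a}$ has zero derivative almost everywhere in some fixed direction. Since $g_{\mathbf a}$ is Lipschitz with compact support, this forces $g_{\mathbf a}=0$ and $\mathbf a=\mathbf 0$. Thus $\mathbf G$ has a density.

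The minimizers of $Z$ form the subdifferential at $\mathbf G$ of the convex conjugate of $\Phi$. This conjugate is finite, hence differentiable almost everywhere, and it is independent of $\mathbf G$. The minimizer is therefore almost surely unique, and Lemma B gives (3.3).

If $A_*=0$, the Poisson processes are empty and $A_c=A_1$. Minimizing the quadratic function $Z$ gives the stated formula.

Finally let $A_c=0$ and $\mathbf H\ne0$. Choose $C_1$ so that $|\mathbf t^\top\mathbf w-b|\le C_1(1+x)$ on $[-1,1]^2$ whenever $\|\mathbf t\|\le x$. With probability at least $e^{-C(1+x)}$, no $\Pi_j$ has a point with $|s|\le C_1(1+x)$. On that event $Z(\mathbf t)=-\mathbf t^\top\mathbf G$ for $\|\mathbf t\|\le x$. Since $\mathbf G\ne\mathbf 0$ almost surely, it follows that $\|\mathbf t^*\|\ge x$. ∎

*Proof of Theorem 3.2* Let $\bar{\mathbf r}_{\mathbf n}$ minimize
$$\bar L(\mathbf r)=\sum K_{\mathbf i}E\{\rho(Y_{\mathbf i}-\mathbf r^\top\mathbf w_{\mathbf i})-\rho(\varepsilon_{\mathbf i})\}.$$
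By (4.5)–(4.7),
$$\frac{\bar L(\mathbf r_0+h^2\mathbf t)}{Nh^4}\longrightarrow\frac{A_1}2\int K\big(\mathbf t^\top\mathbf w-\tfrac12\mathbf u^\top m''(\mathbf x_0)\mathbf u\big)^2d\mathbf u.$$
Convexity gives the stated expansion of $\bar{\mathbf r}_{\mathbf n}$. Hence
$$a_{\mathbf i}:=\bar{\mathbf r}_{\mathbf n}^\top\mathbf w_{\mathbf i}-m(\mathbf x_{\mathbf i})=h^2(\beta(\mathbf u_{\mathbf i})+o(1))$$
uniformly on $W$. Put $s_{\mathbf n}=(Nh^2)^{1/2}\to\infty$ and
$$\Psi_{\mathbf n}=s_{\mathbf n}^{-1}\sum K_{\mathbf i}\mathbf w_{\mathbf i}\psi(\varepsilon_{\mathbf i}-a_{\mathbf i}).$$
The equation $\nabla\bar L(\bar{\mathbf r}_{\mathbf n})=\mathbf 0$ says that $E\Psi_{\mathbf n}=\mathbf 0$. By (4.5), $\sqrt{|\mathbf n|}(\widehat{\mathbf r}-\bar{\mathbf r}_{\mathbf n})$ minimizes
$$-\mathbf t^\top\Psi_{\mathbf n}+h^{-2}\sum K_{\mathbf i}Q\big(\varepsilon_{\mathbf i}-a_{\mathbf i},|\mathbf n|^{-1/2}\mathbf t^\top\mathbf w_{\mathbf i}\big).\tag{4.9}$$
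Including the factor $h^{-2}$, each term of the last sum lies in $[0,C/s_{\mathbf n}]$. By (4.6) its mean is $N^{-1}K_{\mathbf i}\{A_1(\mathbf t^\top\mathbf w_{\mathbf i})^2/2+o(1)\}$. By (4.1) the sum has variance $O(1/s_{\mathbf n})$, so it converges in probability to $\frac12A_1\mathbf t^\top\mathbf U\mathbf t$.

To find the limit of $\mathbf a^\top\Psi_{\mathbf n}$, write
$$\psi(\varepsilon_{\mathbf i}-a_{\mathbf i})=\xi_{\mathbf i}+\{\psi_c(\varepsilon_{\mathbf i}-a_{\mathbf i})-\psi_c(\varepsilon_{\mathbf i})\}-\sum_j\Delta_j\big(I\{\varepsilon_{\mathbf i}\le y_j+a_{\mathbf i}\}-I\{\varepsilon_{\mathbf i}\le y_j\}\big),$$
and sum each part with weights $K_{\mathbf i}\mathbf a^\top\mathbf w_{\mathbf i}$.

The first sum has bounded variance by Lemma 4.3(i). The expression in braces is uniformly $o(1)$, and by monotonicity its absolute mean is $O(h^2)$. Thus the second sum has variance $o(s_{\mathbf n}^2)$ by (4.1).

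The third sum is an $R_{\mathbf n}$ with $\delta_{\mathbf n}=Ch^2$. By Lemma 4.3(ii), its variance is $s_{\mathbf n}^2(A_*\mathbf a^\top\mathbf V_*\mathbf a+o(1))$ and its higher cumulants are $O(s_{\mathbf n}^2)$. Since $E\Psi_{\mathbf n}=\mathbf 0$, we obtain $\Psi_{\mathbf n}\xrightarrow{d}\mathcal N(\mathbf 0,A_*\mathbf V_*)$.

Lemma B applied to (4.9) proves (3.4). The last assertion holds because $\beta$ is a polynomial, which is identically zero exactly when $m''(\mathbf x_0)=0$. ∎

*Proof of Theorem 3.3(a)* We use random subsets to control covariances, a device employed by Bradley (1992). Let $p<p'$ belong to $\mathcal E\cup\{0,1\}$. The number of sites with $p<\zeta_{\mathbf i}\le p'$ in a square of side $R$ has variance $o(R^2)$.

Partition the lattice into $r\times r$ blocks indexed by $\mathbf a\in\mathbf Z^2$. Let $X_{\mathbf a}$ be the number of such sites in block $\mathbf a$, and write $X_A=\sum_{\mathbf a\in A}X_{\mathbf a}$. Put $\eta=EX_{\mathbf a}=r^2(p'-p)$ and $\nu=\operatorname{Var}X_{\mathbf a}$. The counts are nonnegative integers, so
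$$\nu\ge\eta-\eta^2,\qquad\operatorname{Cov}(X_{\mathbf a},X_{\mathbf b})\ge-\eta^2.\tag{4.10}$$
For a square $B$ of block indices, let $\Gamma$ be the sum of $\operatorname{Cov}(X_{\mathbf a},X_{\mathbf b})$ over ordered pairs in $B$ with $\|\mathbf a-\mathbf b\|\ge2$.

Attach independent fair signs to $\mathbf Z^2$. Let $A$ consist of those $\mathbf a\in B$ for which all four signs on $\mathbf a+\{0,1\}^2$ are positive. Define $A'$ in the same way using negative signs. Then
$$P(\mathbf a\in A,\mathbf b\in A')=2^{-8}I\{\|\mathbf a-\mathbf b\|\ge2\}.$$
Also, $P(\mathbf a,\mathbf b\in A)$ equals $2^{-8}$ if $\|\mathbf a-\mathbf b\|\ge2$, and is at most $2^{-4}$ otherwise.

Blocks from $A$ and $A'$ are more than $r$ apart. Apply Lemma A for fixed signs, with $\varrho=2\pi\varphi(r)\le1/600$, and average over the signs. This gives
$$2^{-8}|\Gamma|\le\frac\varrho2\,E_{\rm signs}\big(\operatorname{Var}X_A+\operatorname{Var}X_{A'}\big)\le\varrho\big(2^{-8}|\Gamma|+9\cdot2^{-4}\nu|B|\big).$$
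Hence $|\Gamma|\le144\,\nu|B|/599\le\nu|B|/4$. By (4.10),
$$\operatorname{Var}X_B\ge|B|\big(\tfrac34\nu-8\eta^2\big)\ge|B|\,\eta\big(\tfrac34-9\eta\big).$$
The left side is $o(|B|)$, so $\eta\ge1/12$. ∎

Part (b) needs two constructions. The first obtains a well-spaced set from a colouring, as in Holroyd et al. (2017), with control of the dependence range.

**Lemma 4.4** *For each $L=2^j$, $j\geq0$, there is a stationary $CL$-dependent random set $\mathcal X_j\subset\mathbf Z^2$, with $C$ absolute, such that distinct points of $\mathcal X_j$ are at distance at least $L$ and every site is at distance less than $2L$ from $\mathcal X_j$.*

*Proof* Start with $\mathcal X_0=\mathbf Z^2$, and suppose that $\mathcal X_j$ is $r_j$-dependent. Divide $[-2L,2L)^2$ into 16 half-open squares of side $L$. For each such square $P$, draw an arrow from $\mathbf x$ to $\mathbf y$ if these are distinct points of $\mathcal X_j$ with $\mathbf y-\mathbf x\in P$.

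By separation, each point has at most one incoming and one outgoing arrow for $P$. There are no cycles, because $P$ lies in a closed quadrant. The components are therefore directed paths. Colour them by independent copies of the process in Lemma C, independently for the 16 squares. Each point receives one of $4^{16}$ colour vectors, and distinct points at distance less than $2L$ receive different vectors.

By Lemma C, the conditional law of the colours in a set $S$, given $\mathcal X_j$, is a product over the path segments within $S$. It thus depends only on $\mathcal X_j\cap S$. The colours in two sets more than $2L$ apart are conditionally independent. Hence the coloured set is stationary and $\max(r_j,2L)$-dependent.

Go through the colour vectors in a fixed order. Keep a point unless a point already kept lies at distance less than $2L$. The resulting set $\mathcal X_{j+1}$ is $2L$-separated, and each point of $\mathcal X_j$ is at distance less than $2L$ from it. This rule has radius at most $2\cdot4^{16}L$, so $r_{j+1}\le r_j+C2^j$. Summing the geometric series for the range and for the covering distance proves the lemma. ∎

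The second construction uses winding numbers of independent phases, as in Vachaspati and Vilenkin (1984). Its stationarity holds through a change of phase, as for the Gaussian entire function (Sodin and Tsirelson 2004).

**Lemma 4.5** *For each real $p$ there is a stationary 1-dependent field $(\theta_1(\mathbf i),\theta_2(\mathbf i))$ with values in $(\mathbf R/\mathbf Z)^2$ such that*
$$\sum_{k=1}^2\{\theta_k(\mathbf i)-\theta_k(\mathbf i-\mathbf e_k)\}=-p\pmod1.\tag{4.11}$$

*Proof* Let $\phi_{\mathbf i}$ be independent and uniform on $\mathbf R/\mathbf Z$. Set
$$\theta_1(\mathbf i)=\phi_{\mathbf i}-\phi_{\mathbf i-\mathbf e_2}-pi_1,\qquad\theta_2(\mathbf i)=\phi_{\mathbf i-\mathbf e_1}-\phi_{\mathbf i}.$$
Equation (4.11), 1-dependence and invariance under translation by $\mathbf e_2$ follow directly. The translate by $\mathbf e_1$ is given by the same formulas with $\phi'_{\mathbf i}=\phi_{\mathbf i+\mathbf e_1}-pi_2$. These variables are again independent and uniform. ∎

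*Proof of Theorem 3.3(b)* List $\mathcal E_0\cup\{0,1\}$ as $0=p_0<p_1<\dots<p_{k+1}=1$. Let $L=2^j$ be the least power of two with $\delta_0L^2>256$, and take $\mathcal X=\mathcal X_j$ from Lemma 4.4.

Assign each site to its nearest point of $\mathcal X$, breaking ties lexicographically. This gives tiles $T_{\mathbf x}$, $\mathbf x\in\mathcal X$. The tile $T_{\mathbf x}$ contains all sites at distance less than $L/2$ from $\mathbf x$, so $|T_{\mathbf x}|\ge L^2/4$. Centres of adjacent tiles are less than $4L$ apart. By separation, a tile has fewer than 64 neighbours.

For each $a=1,\dots,k$, take an independent field from Lemma 4.5 with $p=p_a$. Regard $\theta_l(\mathbf i)$ as a flow modulo one from $\mathbf i$ to $\mathbf i+\mathbf e_l$, with the opposite sign in the reverse direction. For distinct tiles $T,T'$, let $\gamma_a(T,T')\in[-\frac12,\frac12]$ represent the total flow from $T$ to $T'$. Choose it in $[-\frac12,\frac12)$ when $T$ has the lexicographically smaller centre, and extend antisymmetrically. It is zero for nonadjacent tiles. By (4.11),
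$$n_a(T)=p_a|T|+\sum_{T'\ne T}\gamma_a(T,T')\tag{4.12}$$
is an integer, and $|n_a(T)-p_a|T||<32$. Put $n_0(T)=0$ and $n_{k+1}(T)=|T|$. Since $\delta_0|T|>64$, the integers $n_a(T)$ are strictly increasing in $a$.

Order the sites of each tile by independent uniform labels. Give class $a$ to the sites with rank in $(n_{a-1}(T),n_a(T)]$. Using further independent uniform variables $V_{\mathbf i}$ on $(0,1)$, define for a site of class $a$
$$\zeta_{\mathbf i}=p_{a-1}+(p_a-p_{a-1})V_{\mathbf i},\qquad\varepsilon_{\mathbf i}=F^{-1}(\zeta_{\mathbf i}).$$
This is a translation-equivariant rule of radius $CL$, applied to independent stationary $CL$-dependent fields. The result is stationary and $C_0\delta_0^{-1/2}$-dependent.

Fix $1\le a\le k$ and put $X_{\mathbf i}=I\{\zeta_{\mathbf i}\le p_a\}-p_a$. Let $\chi$ be the indicator of a square $B$ of side $R$. By (4.12) and antisymmetry,
$$\sum_{\mathbf i\in B}X_{\mathbf i}=\sum_{\mathbf x\in\mathcal X}\Big\{\sum_{\mathbf i\in T_{\mathbf x}}(\chi(\mathbf i)-\chi(\mathbf x))X_{\mathbf i}+\frac12\sum_{\mathbf y\in\mathcal X\setminus\{\mathbf x\}}(\chi(\mathbf x)-\chi(\mathbf y))\gamma_a(T_{\mathbf x},T_{\mathbf y})\Big\}.$$
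Extend the expression in braces by zero to $\mathbf x\notin\mathcal X$. These variables are bounded and finitely dependent, uniformly in $R$. They vanish unless $\mathbf x$ is within $4L$ of the boundary of $B$. The sum therefore has mean $O(R)$ and variance $O(R)$.

By stationarity, the bound on the mean gives $EX_{\mathbf 0}=0$. Thus class $a$ has probability $p_a-p_{a-1}$, the variable $\zeta_{\mathbf 0}$ is uniform, and $\varepsilon_{\mathbf 0}$ has distribution $F$. The bound on the variance shows that $p_a$ is exceptional.

Given all classes, the $\zeta_{\mathbf i}$ are independent with densities at most $1/\delta_0$. Hence the pair densities are bounded. If $p=p_{a-1}+q(p_a-p_{a-1})$ with $0<q<1$, conditioning on the classes gives
$$\operatorname{Var}\sum_BI\{\zeta_{\mathbf i}\le p\}\ge q(1-q)(p_a-p_{a-1})R^2.$$
There are therefore no other exceptional levels.

It remains to show that $\mathbf H\ne0$ at level $p_a$. Take a nonzero smooth function $g$ with compact support, and put $g_{\mathbf i}=g(\mathbf i/R)$. As in (4.4),
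$$\operatorname{Var}\sum g_{\mathbf i}X_{\mathbf i}\to\int\nabla g^\top\mathbf H\nabla g.$$
Given the tiles and the counts, the sites with $\zeta_{\mathbf i}\le p_a$ form independent simple random samples from the tiles. The sample from $T=T_{\mathbf x}$ has size $n=n_a(T)\in(0,|T|)$. Writing $\bar g_T$ for the average of $g_{\mathbf i}$ over $T$, its contribution to the conditional variance is
$$\frac{n(|T|-n)}{|T|(|T|-1)}\sum_{\mathbf i\in T}(g_{\mathbf i}-\bar g_T)^2\ge\frac{(g_{\mathbf x+\mathbf e_1}-g_{\mathbf x})^2}{2(4L)^2}.$$
Summing over tiles, taking expectations and letting $R\to\infty$, we obtain
$$\int\nabla g^\top\mathbf H\nabla g\ge\frac{P(\mathbf 0\in\mathcal X)}{32L^2}\int(\partial_1g)^2>0.\qquad ∎$$

## Appendix

The first lemma is due to Bradley (1993). We recall its short proof.

**Lemma A** *Let a stationary field satisfy (1.2). If square-integrable $X$ and $X'$ depend on finite sets of sites at distance at least $r$, then*
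$$|\operatorname{Cov}(X,X')|\le2\pi\varphi(r)\sqrt{\operatorname{Var}X\operatorname{Var}X'}.$$

*Proof* Standardize $X$ and $X'$, and let $\varrho$ be their correlation. Take $k$ widely spaced translates of the pair, and form the two sums divided by $\sqrt k$. They depend on sets at distance at least $r$. By (1.2), any two continuous $[0,1]$-valued functions, one of each sum, have covariance at most $\varphi(r)$ in absolute value.

Let the spacing tend to infinity, so that the translates become independent, and then let $k\to\infty$. The same bound holds for a standard normal pair with correlation $\varrho$. Approximating the indicator of $(0,\infty)$ gives $|\arcsin\varrho|/(2\pi)\le\varphi(r)$. ∎

The next lemma is the usual convexity argument; cf. Knight (1998).

**Lemma B** *Let $Z_n$ and $Z$ be finite random convex functions on $\mathbf R^3$, and let $\mathbf t_n$ be a measurable minimizer of $Z_n$. Suppose that the finite-dimensional distributions of $Z_n$ converge to those of $Z$, and that $Z(\mathbf t)\to\infty$ as $\|\mathbf t\|\to\infty$ almost surely. Then $\mathbf t_n=O_P(1)$. If $Z$ has almost surely a unique minimizer, $\mathbf t_n$ converges to it in distribution.*

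*Proof* By Skorokhod's representation, we may assume almost sure convergence at all rational points. The convergence is then locally uniform (Rockafellar 1970, Theorem 10.8). By convexity, all minimizers of $Z_n$ eventually lie in any given neighbourhood of the compact set of minimizers of $Z$. ∎

The last lemma is part of Theorem 1 of Holroyd and Liggett (2016).

**Lemma C** *There is a stationary process on $\mathbf Z$ with values in $\{1,2,3,4\}$ such that adjacent values almost surely differ, and its restrictions to two sets at distance greater than one are independent.*
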